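\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\Sz}{\mathsf S}
\newcommand{\Df}{\mathsf D}
\newcommand{\Hel}{\mathsf H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Cautious CFR in Two-Player General-Sum Games of Bounded Depth:\\
Constant Regret, Polylogarithmic in the Game Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
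Self-play can keep every player's regret bounded for all time in a general-sum game. In extensive-form games, however, the best known bound \citep{haluo} scales with the logarithm of the number of pure strategies. This can be linear in the size of the tree even when each player moves once. We show that polylogarithmic dependence is possible in two-player games of bounded depth. If each player has perfect recall, at most $N$ action sequences, and at most $h$ moves in any play, then \emph{Cautious CFR} has individual regret $(\log N)^{O(h)}$ under self-play, for every horizon. The algorithm is uncoupled, uses exact gradient feedback, and takes linear time per round. The bound extends to polymatrix extensive-form games with any number of players. For arbitrary $n$-player games, we obtain the horizon-dependent bound $(\log NT)^{O(nh)}$ over $T$ rounds.

Our main tool is a new algorithm for $d$ experts. Against every adversary, it has the optimal regret $O(\sqrt{T\log d})$, while all its distributions lie below a single measure of mass $O(\log d\log T)$. We show that this mass is optimal for deterministic learners when $\log^2d\le T\le 2^{\sqrt d}$.
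\end{abstract}

\section{Introduction}

When all players of a repeated game have small external regret, their average play is close to a coarse correlated equilibrium (CCE). An adversary can force regret of order $\sqrt T$ over $T$ rounds, but other learners are easier to predict than an adversary \citep{rakhlin,syrgkanis,dfg}. In 2026, this observation led to regret bounds that do not depend on $T$ at all \citep{liu,abbadi,morm}. In particular, Cautiously Adaptive Optimistic Hedge (CAOH) of \citet{haluo} has regret $O(\sqrt n\log d)$ with $n$ players and $d$ actions. In normal-form games, regret is therefore both constant in the horizon and logarithmic in the number of actions.

A distinctive feature of CAOH is that it can be run efficiently in extensive-form games by kernelization \citep{kernel}. There, only the first of these two properties survives. The bound becomes $O(\sqrt n\log|\V|)$, where $\V$ is the set of pure strategies, and $\log|\V|$ can be linear in the size of the tree. A different fixed regularizer does not help in the standard analysis: \citet{fan} showed that $\log|\V|$ is essentially the best possible ratio of diameter to strong convexity. This leads to the following question:
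\begin{center}
\itshape Can regret in extensive-form games be constant in the horizon\\ and polylogarithmic in the size of the game?
\end{center}

\paragraph{Contributions.}
We show that the answer is yes for two-player general-sum games of bounded depth. Suppose each player has at most $N$ sequences, $d$ actions per information set, and $h$ moves per play, and observes its exact loss gradient. We prove three results.
\begin{itemize}[leftmargin=*]
\item Our algorithm, Cautious CFR, has regret $O(\log d\log N)^{2h}$ for all horizons (Theorem~\ref{thm:main}). For fixed $h$, this is an exponential improvement in the worst-case dependence on $N$ over kernelized CAOH, and it yields an $\varepsilon$-CCE in time nearly linear in the tree size and linear in $1/\varepsilon$. The same regret bound holds for any number of players who interact in pairs.
\item In arbitrary $n$-player games, a simpler version of the algorithm has regret $O(\log d\log NT)^{nh}$ (Theorem~\ref{thm:many}). We do not obtain a horizon-independent bound in this generality.
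\item Both results rest on a property of individual learners. The \emph{envelope} of distributions $\pi^1,\dots,\pi^T$ is $\sum_a\max_t\pi^t_a$. For Hedge, it can be polynomial in $T$. We show that optimal adversarial regret is compatible with an envelope of $O(\log d\log T)$, and we prove a matching lower bound for deterministic learners when $\log^2d\le T\le2^{\sqrt d}$ (Theorem~\ref{thm:envelope}).
\end{itemize}

The envelope is what makes large trees expensive. A player who learns separately at each information set pays there in proportion to the largest probability with which the opponent ever leads to it. We control this cost by a new use of \emph{cautiousness} \citep{cautious}. Our learner earns negative regret whenever it enlarges its envelope, and it spends these earnings on slowing down.

The lower bound shows that no worst-case envelope guarantee can remove the factor $\log T$, so horizon independence needs a second idea. We retire an information set once its learner has become very slow. Either the retired strategies never become best in hindsight, or the player collects enough negative regret to switch to a very slow copy of CAOH at no net cost.

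\section{Related work}

\paragraph{Learning in extensive-form games.}
Counterfactual regret minimization (CFR) places a learner at every information set \citep{cfr}, and predictive versions supply these learners with forecasts \citep{stable,pcfr}. We use this architecture with a new local learner. Other methods regularize the whole strategy polytope \citep{kernel,convex,fan}. Table~\ref{tab:comparison} lists the resulting guarantees. Our two norms on sequence-form vectors are versions of the treeplex norms of \citet{fan}. Retirement is related to regret-based pruning \citep{pruning}, whose purpose is to save computation.

\begin{table}[t]
\centering\small
\caption{Individual regret under self-play in two-player extensive-form games. The quantity $\log|\V|$ can be $\Theta(N)$ already for $h=1$. Our bound is $N^{o(1)}$ whenever $h=o(\log N/\log\log N)$. For deep trees, the bound of \citet{haluo} can be smaller.}
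\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
Reference & Algorithm & Regret bound\\
\midrule
\citet{cfr} & CFR & $\poly(N)\sqrt T$\\
\citet{kernel} & Kernelized Optimistic Hedge & $O(\log|\V|\log^4T)$\\
\citet{convex} & LRL-OFTRL & $\poly(N)\log T$\\
\citet{haluo} & Kernelized CAOH & $O(\log|\V|)$\\
\textbf{This work} & \textbf{Cautious CFR} & $O(\log d\log N)^{2h}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Dependence on the game size.}
\citet{pengrub} gave dynamics for Bayesian games whose convergence time is independent of the number of types. In those games, chance alone determines which information sets are reached. They also proved that, unless PPAD has quasipolynomial-time algorithms, efficient dynamics need $2^{\log^{1-o(1)}N}$ rounds to reach a constant-accuracy CCE in three-player games with $N$ nodes. Some restriction on the game is therefore needed in Theorem~\ref{thm:many}.

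In optimization, \citet{sherman} used area convexity to solve box-simplex games in $\widetilde O(1/\varepsilon)$ iterations; see also \citet{jt}. The bilinear part of such a game is a zero-sum game with $h=1$: one player picks a row, chance picks a column, and the other player sees the column and picks a sign. Area convexity couples the players through a joint regularizer. Our players are uncoupled, and the game need not be zero-sum.

\paragraph{Cautious and adaptive step sizes.}
The idea of slowing down a player with negative regret is due to \citet{cautious}. \citet{haluo} implemented it in closed form and analyzed it through second differences of the losses. We use their algorithm as a subroutine, and we use their decomposition of regret into two KL divergences in our local analysis. The part of our step size that responds to prediction errors follows AdaHedge \citep{adahedge}. Higher-order predictions also appear in \citet{liu} and \citet{abbadi}.

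\paragraph{Envelopes of Hedge.}
The envelope appears in the work of \citet{mdl} on multi-distribution learning. They bound it polylogarithmically for Hedge when the losses come from approximate best responses in a fixed zero-sum game. Our bound is for a different algorithm and holds for all loss sequences. Our use of the logarithm of a running maximum is analogous to the pathwise proofs of Doob's inequalities \citep{doob}.

\section{Problem setup, algorithm, and main results}

\subsection{Setup and notation}

We consider finite games with perfect recall, written in sequence form \citep{stengel}. A player has information sets $I$ with action sets $A_I$. Its set of \emph{sequences} $\Sigma$ consists of the empty sequence and all pairs $Ia$ with $a\in A_I$. We write $C(\sigma)$ for the information sets whose last preceding own move is $\sigma$.

Distributions $\pi_I$ on the sets $A_I$ define a \emph{plan} $x\in[0,1]^\Sigma$, where $x(\sigma)$ is the product of the player's action probabilities along $\sigma$. The plans form a polytope $\X$, which is the convex hull of the set $\V$ of pure ($0/1$) plans. A pure plan $y$ \emph{uses} $\sigma$ if $y(\sigma)=1$, and it then \emph{reaches} every $I\in C(\sigma)$. We add a player subscript when needed.

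Each leaf $z$ has a chance probability $\mu(z)$, a last sequence $\sigma_i(z)$ for each player, and losses $\ell_i(z)\in[0,1]$. The expected loss of player $i$ is $\ip{x_i}{g_i(x_{-i})}\in[0,1]$, where
\begin{equation}\label{eq:gradient}
 g_i(x_{-i})(\sigma)=\sum_{z:\,\sigma_i(z)=\sigma}\mu(z)\,\ell_i(z)\prod_{j\ne i}x_j(\sigma_j(z)).
\end{equation}
In round $t$, the players simultaneously choose plans $x_i^t$, and player $i$ observes only $g_i^t=g_i(x_{-i}^t)$. Its external regret is
\[
 R_i^T=\max_{y\in\V_i}\sum_{t=1}^T\ip{x_i^t-y}{g_i^t}.
\]

We call a game \emph{pairwise} if its expected losses lie in $[0,1]$ and $g_i(x_{-i})=\sum_{j\ne i}M_{ij}x_j$ for entrywise nonnegative matrices $M_{ij}$. Every two-player game is pairwise. So is every polymatrix game in which a player's loss is an average over two-player extensive-form games with its neighbors; see \citet{network} for the zero-sum case.

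Let $h\ge1$ be the largest number of moves that one player makes in a play. Let $N$ and $d$ be common upper bounds on all $|\Sigma_i|$ and all $|A_I|$, with $2\le d\le N$. We take $N\ge2^{20}$, which affects only constants. Each player knows $N$, $d$, and its own decision structure. Logarithms are natural unless indicated, and we set
\[
 \Lambda=4(1+\log d)\ge6,\qquad \Gamma(r)=28(3+\Lambda\log r).
\]

\subsection{Cautious CFR}

The algorithm has three layers: a local learner, a CFR procedure built from it, and a switching rule.

\paragraph{The local learner.}
\emph{Cautious Envelope Hedge} (CEH, Algorithm~\ref{alg:ceh}) changes Optimistic Hedge in two ways. It divides the weight of each action by the largest probability $m_a$ recorded for that action so far. It also increases its inverse step size $\beta$ whenever the distribution moves or a record is broken. We allow the set of available actions to shrink over time. By convention, losses, predictions, and distributions vanish on unavailable actions.

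\begin{algorithm}[t]
\caption{Cautious Envelope Hedge (CEH)}\label{alg:ceh}
\DontPrintSemicolon
\KwIn{action set $A^0$ with $|A^0|\le d$, initial inverse step size $\beta^1>0$}
$L^0\gets0$, and $m^1_a\gets1/d$ for all $a\in A^0$\;
\For{$t=1,2,\dots$}{
 Receive a nonempty set $A^t\subseteq A^{t-1}$ and a prediction $\hat\ell^t$\;
 Let $\mathsf G^t(L)$ be the distribution on $A^t$ proportional to $e^{-L_a/\beta^t}/m_a^t$\;
 Play $\pi^t\gets\mathsf G^t(L^{t-1}+\hat\ell^t)$, observe $\ell^t$, and set $L^t\gets L^{t-1}+\ell^t$\;
 $p^t\gets\mathsf G^t(L^t)$,\quad $q^t\gets\mathsf G^t(L^{t-1})$\;
 $m^{t+1}\gets\max\{m^t,p^t\}$ coordinatewise,\quad $\nu^t\gets\norm{m^{t+1}-m^t}_1$\;
 $\beta^{t+1}\gets\beta^t\Bigl(1+\bigl[\KL(\pi^t\|p^t)+\KL(\pi^t\|q^t)+\nu^t\bigr]/\Lambda\Bigr)$\;
}
\end{algorithm}

\paragraph{The importance of the records.}
Consider Hedge with a fixed $\beta\ge1$. An adversary can favor one action for about $\beta\log d$ rounds, undo its advantage, and repeat with a new action. This produces an envelope of order $\min\{d,T/(\beta\log d)\}$. Under CEH, an action loses weight as it sets records. The learner therefore holds more of the action while it gains than while it falls back, and profits from the round trip. Record mass $\nu$ yields a profit of $\beta\nu$, which pays for multiplying $\beta$ by $1+\nu/\Lambda$. Thus $\beta$ grows exponentially in the envelope.

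\paragraph{Envelope CFR.}
This procedure has a threshold $s\in[1,\infty]$ and keeps a copy of CEH with $\beta^1=1/N$ at every information set. An information set $I$ \emph{retires} at the end of round $t$ if $\beta_I^{t+1}>s$. A pure plan is \emph{alive} in a round if it reaches no previously retired information set. An information set or action is alive if some alive plan reaches or uses it.

In round $t$, the procedure predicts $\hat g^t=2g^{t-1}-g^{t-2}$, with $g^0=g^{-1}=0$. It visits the alive information sets from the bottom up and obtains $\pi_I^t$ from CEH, making only the alive actions available. The local predictions and losses are
\begin{equation}\label{eq:cf}
 \hat\ell^t_{I,a}=\hat g^t(Ia)+\sum_{J\in C(Ia)}\ip{\pi_J^t}{\hat\ell_J^t},
 \qquad
 \ell^t_{I,a}=g^t(Ia)+\sum_{J\in C(Ia)}\ip{\pi_J^t}{\ell_J^t}.
\end{equation}
These are well defined because all children of an alive action are alive. An information set that is no longer alive keeps its last distribution. The output $u^t$ is the plan defined by the distributions $\pi_I^t$. The procedure can run as long as some pure plan is alive.

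\paragraph{The switching rule.}
By the \emph{slow learner}, we mean CAOH \citep{haluo} on the action set $\V$ with losses $\ip y{g^t}$, base inverse step size $N^{14}$, and scale parameter $16(1+\log 2^N)$. It outputs the mean of its distribution, which is a plan. Appendix~\ref{app:slow} recalls its definition. Algorithm~\ref{alg:ccfr} combines it with Envelope CFR. The exponents are chosen to keep the proofs short.

\begin{algorithm}[t]
\caption{Cautious CFR for one player}\label{alg:ccfr}
\DontPrintSemicolon
Set $B=N^{16}$, $\delta=N^{-17}$, and $s=N^{34}$\;
Start Envelope CFR with threshold $s$, and start a slow learner\;
\For{$t=1,2,\dots$}{
 Get $u^t$ from Envelope CFR and $v^t$ from the slow learner\;
 Play $x^t\gets(1-\delta)u^t+\delta v^t$, observe $g^t$, and pass it to both\;
 \uIf{$|R^t|\ge B$, or no pure plan remains alive}{
  \textbf{switch:} play a fresh slow learner in all later rounds\;}
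 \ElseIf{some information set retired in this round}{
  restart the slow learner\;}
}
\end{algorithm}

Each round takes $O(|\Sigma|)$ arithmetic operations, including exponentials and logarithms. The alive sets and the regret $R^t$ are computed by tree traversals, and the slow learner is implemented by kernelization \citep{kernel,haluo}.

\subsection{Main results}

\begin{theorem}[Constant regret under self-play]\label{thm:main}
Consider a pairwise game, such as any two-player general-sum extensive-form game with perfect recall. If every player uses Algorithm~\ref{alg:ccfr}, then for every player $i$ and every horizon $T$,
\[
 R_i^T\le6\,\Gamma(N^{35})^{2h}=O(\log d\log N)^{2h}.
\]
\end{theorem}

Consequently, the average joint play is an $\varepsilon$-CCE after $O(\log d\log N)^{2h}/\varepsilon$ rounds. In a two-player zero-sum game, the average plans then have duality gap at most $2\varepsilon$. Each round, including the gradient computation, is linear in the size of a two-player tree. The algorithm also has regret $\poly(N)+9\sqrt{NT}$ against arbitrary opponents (Appendix~\ref{app:slow}).

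The improvement over kernelized CAOH is not an artifact of its analysis. Let chance draw one of $k$ types uniformly and show it to a player, who chooses between losses $0$ and $1$. CAOH has inverse step sizes at least $1$, so in each round $t\le k$ it chooses the bad action with probability at least $1/(1+e^{t/k})\ge1/4$. Its regret is at least $k/4$, although $|\Sigma|=2k+1$ and $h=1$.

\begin{theorem}[Arbitrary multiplayer games]\label{thm:many}
In any $n$-player extensive-form game with perfect recall, if every player uses Envelope CFR with $s=\infty$, then for every $i$ and $T$,
\[
 R_i^T\le5\,\Gamma(32NT)^{nh}=O(\log d\log NT)^{nh}.
\]
\end{theorem}

\begin{theorem}[The optimal envelope]\label{thm:envelope}
Consider $d$ experts with losses in $[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item On every loss sequence and for every $T$, CEH with $\beta^1=1$ and zero predictions has regret at most $10\sqrt{\Lambda T}$ and envelope at most $12+4\Lambda\log(32T)$.
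\item Let $d\ge4$ and $k=\lfloor\frac12\log_2d\rfloor$. Suppose a learner chooses its distributions deterministically and has regret at most $R$ on every sequence of length $T$. Then, on some sequence, its envelope is at least
\[
 \frac{3k}8\min\Bigl\{\lfloor\sqrt d\rfloor,\ \Bigl\lfloor\log_5\frac T{R+k}\Bigr\rfloor\Bigr\}.
\]
\end{enumerate}
\end{theorem}

For $R=O(\sqrt{T\log d})$ and $\log^2d\le T\le2^{\sqrt d}$, the two envelope bounds are both of order $\log d\log T$ as $d$ grows. We prove Theorem~\ref{thm:envelope} in Appendix~\ref{app:envelope}.

\section{Analysis}

We first state the guarantees of the components and deduce Theorems~\ref{thm:main} and~\ref{thm:many}. The two lemmas about the tree are proved in Sections~\ref{sec:tree} and~\ref{sec:smooth}, and the other two in the appendix.

\subsection{From external regret to roughness}

For a real sequence $f=(f^1,\dots,f^T)$, define its \emph{size} and its \emph{roughness} by
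\[
 \Sz(f)=\max_{t\le T}|f^t|+\Bigl(\sum_{t=2}^T(f^t-f^{t-1})^2\Bigr)^{1/2},
 \qquad
 \Df_T(f)=\Bigl(\sum_{t=1}^T(\Delta^2f^t)^2\Bigr)^{1/2},
\]
where $\Delta^2f^t=f^t-2f^{t-1}+f^{t-2}$ and $f^0=f^{-1}=0$. Both are subadditive, and
\begin{equation}\label{eq:size}
 \Sz(ff')\le\Sz(f)\,\Sz(f'),\qquad \Df_T(f)\le4\,\Sz(f).
\end{equation}
The first inequality follows from the product rule for differences. The second also holds if $f$ ends before round $T$ and is extended by zero. Indeed, the first differences, including both boundary jumps, have Euclidean norm at most $2\Sz(f)$, and differencing again at most doubles the norm. We apply $\Sz$ and $\Df_T$ to vector sequences coordinatewise.

For $w\in\R_+^\Sigma$, define
\[
 \norm w_\X=\min\{\lambda\ge0:\ w\le\lambda x\text{ for some }x\in\X\},
 \qquad
 \norm w_*=\max_{y\in\V}\ip yw.
\]
Both are monotone, homogeneous, and subadditive. Every sequence is used by some pure plan, so
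\begin{equation}\label{eq:norms}
 \norm w_\X\le\sum_\sigma w(\sigma)\le N\norm w_*.
\end{equation}

The local guarantee is the basis of the analysis. Its second part bounds the size of the output in terms of the growth of $\beta$ alone.

\begin{lemma}[Regret and size of CEH]\label{lem:local}
Run CEH for $T$ rounds with arbitrary real losses and predictions. Let $\xi^t=\ell^t-\hat\ell^t$, $V=\sum_{t\le T}\sum_a\pi_a^t(\xi_a^t)^2$, and $G=\max_{t\le T}\norm{\xi^t}_\infty$. For every $a\in A^T$,
\begin{equation}\label{eq:local-regret}
 \sum_{t=1}^T\bigl(\ip{\pi^t}{\ell^t}-\ell_a^t\bigr)\le\Lambda\beta^1+3\sqrt{\Lambda V}+6\Lambda G-\frac\Lambda2\beta^{T+1}.
\end{equation}
Moreover, with $\kappa=\Lambda\log(\beta^T/\beta^1)$,
\begin{equation}\label{eq:local-size}
 \sum_a\max_{t\le T}\pi_a^t\le4(\kappa+3),\qquad \sum_a\Sz(\pi_a)\le28(\kappa+3).
\end{equation}
\end{lemma}

Suppose the losses lie in $[0,1]$, $G\le2$, and $\beta^1\le1$. Then the left side of \eqref{eq:local-regret} is at least $-T$ and $V\le4T$, so
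\begin{equation}\label{eq:beta-growth}
 \beta^{T+1}\le26+12\sqrt{T/\Lambda}+2T/\Lambda\le32T.
\end{equation}

\begin{lemma}[Regret and size of Envelope CFR]\label{lem:tree}
Run Envelope CFR for $T$ rounds on arbitrary gradients. Let $r\ge e$ satisfy $\beta_I^t\le r/N$ whenever $I$ is alive in a round $t\le T$, and put $K=\min\{\Gamma(r)^h,N^2\Gamma(r)\}$. Then $\norm{\Sz(u)}_\X\le K$. Moreover, every pure plan $y$ that is alive in round $T$ satisfies
\begin{equation}\label{eq:tree-regret}
 \sum_{t=1}^T\ip{u^t-y}{g^t}\le\Lambda+K\norm{\Df_T(g)}_*-\sum_{I\text{ reached by }y}\beta_I^{T+1}.
\end{equation}
\end{lemma}

We have no polylogarithmic bound on the size of the slow learner's plans. Their roughness, however, is bounded, and roughness is all that enters an opponent's bound \eqref{eq:tree-regret}.

\begin{lemma}[The slow learner on smooth losses]\label{lem:slow}
Run a fresh slow learner in rounds $t_0,\dots,t_1$. Suppose that $\ip y{g^t}\in[0,1]$ for all $y\in\V$ and that
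\begin{equation}\label{eq:slow-hyp}
 \Bigl(\sum_{t=t_0+2}^{t_1}\max_{y\in\V}\ip y{\Delta^2g^t}^2\Bigr)^{1/2}\le N^5.
\end{equation}
Then its regret on these rounds is at most $B$. Its plans $v^t$, extended by zero outside these rounds, satisfy $\norm{\Df_T(v)}_\X\le9$ for every $T$.
\end{lemma}

In Algorithm~\ref{alg:ccfr}, an alive information set has $\beta_I^t\le s$, so Lemma~\ref{lem:tree} applies with $r=N^{35}$ at every horizon up to the switch. Until the end of the proof of Theorem~\ref{thm:main}, and again in Section~\ref{sec:smooth}, $K$ denotes the corresponding value. Since $N\ge2^{20}$, we have $\Gamma(N^{35})\le N$, and hence
\begin{equation}\label{eq:K}
 28\Lambda\le K\le N^3.
\end{equation}

\begin{lemma}[Roughness under self-play]\label{lem:smooth}
If all players of a pairwise game use Algorithm~\ref{alg:ccfr}, then $\norm{\Df_T(g_i)}_*\le5K$ for all $i$ and $T$. Moreover, every player's gradients satisfy \eqref{eq:slow-hyp} on every interval.
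\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a player, and let $\tau\le\infty$ be the round at whose end it switches. For $t\le\tau$, let $\cL_u^t$, $\cL_v^t$, and $\cL^t(y)$ be the cumulative losses of $u$, $v$, and a pure plan $y$. Let $\cL_*^t=\min_y\cL^t(y)$. Then
\begin{equation}\label{eq:mix}
 R^t=(1-\delta)(\cL_u^t-\cL_*^t)+\delta(\cL_v^t-\cL_*^t).
\end{equation}
Put $\rho=\Lambda+5K^2$. By \eqref{eq:K}, $\rho+3\le6K^2<B$. Lemmas~\ref{lem:tree} and~\ref{lem:smooth} give
\begin{align}
 \cL_u^t&\le\cL^t(y)+\rho&&\text{if $y$ is alive in round $t$,}\label{eq:alive}\\
 \cL_u^t&\le\cL^t(y)+\rho-s&&\text{if $y$ is alive in round $t$ but not afterwards.}\label{eq:dies}
\end{align}
There are fewer than $N$ information sets, so the slow learner makes at most $N$ runs before the switch. Each has regret at most $B$ by Lemmas~\ref{lem:slow} and~\ref{lem:smooth}. Therefore
\begin{equation}\label{eq:side}
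 \delta(\cL_v^t-\cL_*^t)\le\delta NB=1.
\end{equation}

We prove the following two statements by induction on $t\le\tau$:
\begin{enumerate}[label=(\alph*)]
\item $R^t\le\rho+2$;
\item either $R^t\le-B$, or every minimizer of $\cL^t$ is still alive after round $t$.
\end{enumerate}
Some minimizer of $\cL^{t-1}$ is alive in round $t$. This is clear for $t=1$. For $t>1$ it follows from (b) at $t-1$, because the player did not switch then. Losses lie in $[0,1]$, so applying \eqref{eq:alive} to this minimizer gives
\begin{equation}\label{eq:base}
 \cL_u^t\le\cL_*^{t-1}+1+\rho\le\cL_*^t+\rho+1.
\end{equation}
Together with \eqref{eq:mix} and \eqref{eq:side}, this proves (a).

For (b), suppose that a minimizer $y$ of $\cL^t$ was last alive in a round $t_0\le t$. If $t_0=t$, then \eqref{eq:dies} and \eqref{eq:side} give $R^t\le(1-\delta)(\rho-s)+1\le-B$.

Now let $t_0<t$. The player did not switch at $t_0$, so $R^{t_0}>-B$. By \eqref{eq:mix} and \eqref{eq:side}, we have $\cL_u^{t_0}-\cL_*^{t_0}\ge-(B+1)/(1-\delta)\ge-2B$. Combining this with \eqref{eq:dies} yields
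\[
 \cL^{t_0}(y)\ge\cL_*^{t_0}+s-3B.
\]
Thus $y$ was far behind at time $t_0$ and has since caught up. The slow learner profits from this because it was restarted after round $t_0$. Compare its runs up to $t_0$ with a minimizer of $\cL^{t_0}$, and its later runs with $y$. This gives
\[
 \cL_v^t\le\cL_*^{t_0}+\cL^t(y)-\cL^{t_0}(y)+NB\le\cL_*^t-s+(N+3)B.
\]
By \eqref{eq:mix} and \eqref{eq:base}, we get $R^t\le\rho+3-\delta s\le N^{16}-N^{17}\le-B$. This proves (b).

Statement (a) bounds the regret by $6K^2$ up to round $\tau$, and it rules out a switch caused by $R^\tau\ge B$. If the switch occurs because no plan remains alive, then (b) gives $R^\tau\le-B$. Hence every switch occurs with $R^\tau\le-B$. The fresh slow learner adds at most $B$ to the regret, so $R^T\le0$ for all $T>\tau$. Finally, $6K^2\le6\,\Gamma(N^{35})^{2h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
No information set retires. Each local loss in \eqref{eq:cf} is a part of the expected loss of some plan, so it lies in $[0,1]$. Each local prediction error is a second difference of three such numbers, so it lies in $[-2,2]$. By \eqref{eq:beta-growth}, Lemma~\ref{lem:tree} applies with $r=32NT$. Let $K$ be the corresponding value, and choose plans $\bar u_j$ with $\Sz(u_j)\le K\bar u_j$. By \eqref{eq:gradient} and \eqref{eq:size},
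\[
 \Df_T(g_i)\le4\,\Sz(g_i)\le4K^{n-1}g_i(\bar u_{-i})
\]
coordinatewise. Since $\norm{g_i(\bar u_{-i})}_*\le1$, inequality \eqref{eq:tree-regret} gives $R_i^T\le\Lambda+4K^n\le5\,\Gamma(32NT)^{nh}$.
\end{proof}

\subsection{Regret and size on the tree}\label{sec:tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Write $\Gamma=\Gamma(r)$, so that $\Gamma\ge28\Lambda$. Apply \eqref{eq:local-size} at each $I$ up to its last alive round among the first $T$. Afterwards $\pi_I$ is constant, so
\begin{equation}\label{eq:all-local}
 \sum_{a\in A_I}\Sz(\pi_{I,a})\le\Gamma.
\end{equation}

\emph{Size.} Choose distributions $\bar\pi_I$ with $\Sz(\pi_{I,a})\le\Gamma\bar\pi_{I,a}$, and let $\bar u$ be their plan. Each $u(\sigma)$ is a product of at most $h$ local probabilities, so \eqref{eq:size} gives $\Sz(u)\le\Gamma^h\bar u$. Also, the factors lie in $[0,1]$, so each increment of the product is bounded by the sum of their absolute increments. Hence $\Sz(u(\sigma))\le1+h\Gamma\le N\Gamma$, and \eqref{eq:norms} gives $\norm{\Sz(u)}_\X\le N^2\Gamma$.

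\emph{Regret.} Let $y_I$ be the action that $y$ takes at $I$, and let $\sum_{I\in y}$ denote a sum over the information sets that $y$ reaches. These information sets and actions are alive in all $T$ rounds. By \eqref{eq:cf},
\[
 \ip{u^t-y}{g^t}=\sum_{I\in y}\bigl(\ip{\pi_I^t}{\ell_I^t}-\ell^t_{I,y_I}\bigr),
\]
because the term $\ip{\pi_J^t}{\ell_J^t}$ of each non-root information set cancels against its parent's term.

Let $\xi_I^t=\ell_I^t-\hat\ell_I^t$, extended by zero on actions that are not alive, and set
\[
 W_I=\max_{a\in A_I}\Bigl(\sum_{t\le T}(\xi^t_{I,a})^2\Bigr)^{1/2}.
\]
At $I$, the quantities in Lemma~\ref{lem:local} satisfy $G\le W_I$ and, by \eqref{eq:all-local}, $V\le\Gamma W_I^2$. We also have $3\sqrt{\Lambda\Gamma}+6\Lambda\le\frac45\Gamma$. Summing \eqref{eq:local-regret} with $\beta^1=1/N$ therefore gives
\begin{equation}\label{eq:sum-local}
 \sum_{t=1}^T\ip{u^t-y}{g^t}\le\Lambda+\frac45\Gamma\sum_{I\in y}W_I-\sum_{I\in y}\beta_I^{T+1}.
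\end{equation}

It remains to bound $\sum_{I\in y}W_I$ in terms of $w=\Df_T(g)$. For an alive action, \eqref{eq:cf} gives
\begin{equation}\label{eq:error-rec}
 \xi^t_{I,a}=\Delta^2g^t(Ia)+\sum_{J\in C(Ia)}\sum_{b\in A_J}\pi^t_{J,b}\,\xi^t_{J,b}.
\end{equation}
Take Euclidean norms over time and use \eqref{eq:all-local} to get
\[
 W_I\le\max_a\Bigl\{w(Ia)+\Gamma\sum_{J\in C(Ia)}W_J\Bigr\}.
\]
Define $U_I=\max_a\{w(Ia)+\sum_{J\in C(Ia)}U_J\}$ recursively. Say that $I$ has level $k$ if the player makes its $k$th move there. Backward induction gives $W_I\le\Gamma^{h-k}U_I$ at level $k$.

Fix $k$, and consider the pure plan that follows $y$ for its first $k-1$ moves and afterwards takes the maximizing actions in the definition of $U$. Its inner product with $w$ is at least the sum of $U_I$ over the level-$k$ information sets reached by $y$. That sum is thus at most $\norm w_*$. Summing over levels gives
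\[
 \sum_{I\in y}W_I\le\sum_{k=1}^h\Gamma^{h-k}\norm w_*\le\frac54\Gamma^{h-1}\norm w_*.
\]
Alternatively, unrolling \eqref{eq:error-rec} and bounding all probabilities by $1$ gives $W_I\le\sum_\sigma w(\sigma)$. By \eqref{eq:norms}, this implies $\sum_{I\in y}W_I\le N^2\norm w_*$. Substituting the better of the two bounds into \eqref{eq:sum-local} proves \eqref{eq:tree-regret}.
\end{proof}

\subsection{Roughness under self-play}\label{sec:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We use induction on $T$; the case $T=0$ is trivial. Suppose $\norm{\Df_{T-1}(g_j)}_*\le5K$ for every player $j$. In rounds $t<T$, bound $|\ip y{\Delta^2g_j^t}|$ by $\sum_\sigma|\Delta^2g_j^t(\sigma)|$. In round $T$, bound it by $2$. Minkowski's inequality, \eqref{eq:norms}, and \eqref{eq:K} give
\[
 \Bigl(\sum_{t=1}^T\max_{y\in\V_j}\ip y{\Delta^2g_j^t}^2\Bigr)^{1/2}
 \le\sum_\sigma\Df_{T-1}(g_j)(\sigma)+2\le5NK+2\le N^5.
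\]
Thus \eqref{eq:slow-hyp} holds on every interval within the first $T$ rounds.

On these rounds, the sequence $x_j$ is the sum of the following pieces, each extended by zero:
\begin{itemize}
\item the output of Envelope CFR up to the switch, with weight $1-\delta$;
\item at most $N$ runs of the slow learner, each with weight $\delta$;
\item at most one run of the slow learner after the switch, with weight $1$.
\end{itemize}
By \eqref{eq:size} and Lemmas~\ref{lem:tree} and~\ref{lem:slow},
\[
 \norm{\Df_T(x_j)}_{\X_j}\le4K+9N\delta+9\le5K.
\]
Choose plans $\bar x_j$ with $\Df_T(x_j)\le5K\bar x_j$. Since the game is pairwise,
\[
 \Df_T(g_i)\le\sum_{j\ne i}M_{ij}\Df_T(x_j)\le5K\,g_i(\bar x_{-i})
\]
coordinatewise. Expected losses are at most $1$, so $\norm{\Df_T(g_i)}_*\le5K$.
\end{proof}

\section{Conclusion}

In two-player and polymatrix extensive-form games of bounded depth, uncoupled self-play can have regret that is constant in the horizon and polylogarithmic in the size of the game. The reason is that negative regret can be used to limit how much of the tree a player's opponents have to learn.

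Two questions remain. First, we do not know whether $T$ can be removed from Theorem~\ref{thm:many}. With three players, a gradient can multiply the plan of a slow opponent, whose envelope is large, by the plan of a fast one, and the proof of Lemma~\ref{lem:smooth} breaks down. Second, we have not determined the optimal dependence on $h$ in Theorem~\ref{thm:main}.

\section*{AI use statement}
The algorithms, proofs, and text of this paper were produced by an AI model, Claude. The proofs have not been independently checked.

\begin{thebibliography}{99}
\small

\bibitem[Abbadi et~al.(2026)]{abbadi}
O.~Abbadi, R.~Laraki, and P.~Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.

\bibitem[Acciaio et~al.(2013)]{doob}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer, and J.~Temme. A trajectorial interpretation of Doob's martingale inequalities. \emph{Annals of Applied Probability}, 2013.

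\bibitem[Brown and Sandholm(2015)]{pruning}
N.~Brown and T.~Sandholm. Regret-based pruning in extensive-form games. In \emph{NeurIPS}, 2015.

\bibitem[Daskalakis et~al.(2021)]{dfg}
C.~Daskalakis, M.~Fishelson, and N.~Golowich. Near-optimal no-regret learning in general games. In \emph{NeurIPS}, 2021.

\bibitem[de~Rooij et~al.(2014)]{adahedge}
S.~de~Rooij, T.~van~Erven, P.~Gr\"unwald, and W.~Koolen. Follow the leader if you can, hedge if you must. \emph{Journal of Machine Learning Research}, 2014.

\bibitem[Fan et~al.(2024)]{fan}
Z.~Fan, C.~Kroer, and G.~Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. In \emph{NeurIPS}, 2024.

\bibitem[Farina et~al.(2019)]{stable}
G.~Farina, C.~Kroer, N.~Brown, and T.~Sandholm. Stable-predictive optimistic counterfactual regret minimization. In \emph{ICML}, 2019.

\bibitem[Farina et~al.(2021)]{pcfr}
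G.~Farina, C.~Kroer, and T.~Sandholm. Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent. In \emph{AAAI}, 2021.

\bibitem[Farina et~al.(2022a)]{kernel}
G.~Farina, C.-W.~Lee, H.~Luo, and C.~Kroer. Kernelized multiplicative weights for 0/1-polyhedral games: Bridging the gap between learning in extensive-form and normal-form games. In \emph{ICML}, 2022.

\bibitem[Farina et~al.(2022b)]{convex}
G.~Farina, I.~Anagnostides, H.~Luo, C.-W.~Lee, C.~Kroer, and T.~Sandholm. Near-optimal no-regret learning dynamics for general convex games. In \emph{NeurIPS}, 2022.

\bibitem[Ha and Luo(2026)]{haluo}
J.~Ha and H.~Luo. Cautiously adaptive optimistic Hedge in general-sum games: Constant regret and (doubly) exponential improvement. arXiv:2611.41020, 2026.

\bibitem[Jambulapati and Tian(2023)]{jt}
A.~Jambulapati and K.~Tian. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.

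\bibitem[Liu et~al.(2026)]{liu}
M.~Liu, G.~Farina, and A.~Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.

\bibitem[Peng and Rubinstein(2024)]{pengrub}
B.~Peng and A.~Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357, 2024.

\bibitem[Piliouras et~al.(2022)]{network}
G.~Piliouras, L.~Ratliff, R.~Sim, and S.~Skoulakis. Fast convergence of optimistic gradient ascent in network zero-sum extensive form games. arXiv:2207.08426, 2022.

\bibitem[Rakhlin and Sridharan(2013)]{rakhlin}
A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. In \emph{NeurIPS}, 2013.

\bibitem[Sherman(2017)]{sherman}
J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.

\bibitem[Soleymani and Piliouras(2026)]{morm}
A.~Soleymani and G.~Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.

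\bibitem[Soleymani et~al.(2025)]{cautious}
A.~Soleymani, G.~Piliouras, and G.~Farina. Faster rates for no-regret learning in general games via cautious optimism. In \emph{STOC}, 2025.

\bibitem[Syrgkanis et~al.(2015)]{syrgkanis}
V.~Syrgkanis, A.~Agarwal, H.~Luo, and R.~Schapire. Fast convergence of regularized learning in games. In \emph{NeurIPS}, 2015.

\bibitem[von Stengel(1996)]{stengel}
B.~von Stengel. Efficient computation of behavior strategies. \emph{Games and Economic Behavior}, 1996.

\bibitem[Zhang et~al.(2024)]{mdl}
Z.~Zhang, W.~Zhan, Y.~Chen, S.~S.~Du, and J.~D.~Lee. Optimal multi-distribution learning. In \emph{COLT}, 2024.

\bibitem[Zinkevich et~al.(2007)]{cfr}
M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione. Regret minimization in games with incomplete information. In \emph{NeurIPS}, 2007.

\end{thebibliography}

\appendix

\section{Proof of the Local Guarantee}\label{app:local}

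This section proves Lemma~\ref{lem:local}. Write $P^t=\KL(\pi^t\|p^t)$ and $Q^t=\KL(\pi^t\|q^t)$. The step size update reads
\begin{equation}\label{eq:update}
 \Lambda(\beta^{t+1}-\beta^t)=\beta^t(P^t+Q^t+\nu^t).
\end{equation}
All records satisfy $1/d\le m_a^t\le1$.

\begin{proof}[Proof of \eqref{eq:local-regret}]
For a distribution $\pi$, let $\psi_m(\pi)=\sum_a\pi_a\log(\pi_am_a)$, which lies in $[-2\log d,0]$. Define
\[
 \Phi(A,\beta,m,L)=-\beta\log\sum_{a\in A}\frac{e^{-L_a/\beta}}{m_a}.
\]
Let $\gamma$ be the distribution on $A$ proportional to the summands. Every distribution $\pi$ on $A$ satisfies
\begin{equation}\label{eq:gibbs}
 \ip\pi L+\beta\psi_m(\pi)=\Phi(A,\beta,m,L)+\beta\KL(\pi\|\gamma).
\end{equation}
In particular, $\Phi$ is the minimum of the left side over $\pi$.

Set $A^{T+1}=A^T$ for this proof, and let $F^t=\Phi(A^t,\beta^t,m^t,L^{t-1})$ and $\widetilde F^t=\Phi(A^t,\beta^t,m^t,L^t)$. Apply \eqref{eq:gibbs} with $\pi=\pi^t$ at $L^t$ and at $L^{t-1}$, and subtract:
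\[
 \ip{\pi^t}{\ell^t}=\widetilde F^t-F^t+\beta^t(P^t-Q^t).
\]

We pass from $\widetilde F^t$ to $F^{t+1}$ in three steps. Replacing $m^t$ by $m^{t+1}$ multiplies the sum inside $\Phi$ by
\[
 \sum_ap_a^t\frac{m_a^t}{m_a^{t+1}}=\sum_a\min\{p_a^t,m_a^t\}=1-\nu^t,
\]
so it increases $\Phi$ by at least $\beta^t\nu^t$. Shrinking the action set cannot decrease $\Phi$. Raising the inverse step size decreases $\Phi$ by at most $2(\beta^{t+1}-\beta^t)\log d$, since $\psi_m\ge-2\log d$. Hence
\[
 \widetilde F^t\le F^{t+1}-\beta^t\nu^t+2(\beta^{t+1}-\beta^t)\log d.
\]
Also, $F^1\ge-2\beta^1\log d$, and $F^{T+1}\le L_a^T$ for $a\in A^T$. Let $\epsilon_t=\beta^tP^t$ and $E_t=\sum_{k\le t}\epsilon_k$. Summing over $t$ and using \eqref{eq:update} gives
\begin{align}
 \sum_{t=1}^T\ip{\pi^t}{\ell^t}-L_a^T
 &\le2\beta^{T+1}\log d+2E_T-\Lambda(\beta^{T+1}-\beta^1)\notag\\
 &\le\Lambda\beta^1+2E_T-\frac\Lambda2\beta^{T+1}.\label{eq:before-E}
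\end{align}

We bound $E_T$ by the AdaHedge argument. Since $p^t_a\propto\pi^t_a\exp(-\xi^t_a/\beta^t)$,
\[
 \epsilon_t=\ip{\pi^t}{\xi^t}+\beta^t\log\sum_a\pi_a^t\exp(-\xi_a^t/\beta^t)\le2G.
\]
Let $V_t=\sum_a\pi_a^t(\xi_a^t)^2$. If $\beta^t\ge G$, then the inequalities $\log z\le z-1$ for $z>0$ and $e^{-z}\le1-z+z^2$ for $|z|\le1$ give $\beta^t\epsilon_t\le V_t$. Otherwise $\beta^t\epsilon_t\le G\epsilon_t$. By \eqref{eq:update}, $E_{t-1}\le\Lambda\beta^t$. Therefore
\[
 E_T^2=\sum_{t=1}^T\bigl(2E_{t-1}\epsilon_t+\epsilon_t^2\bigr)\le2\Lambda V+(2\Lambda+2)GE_T.
\]
It follows that $E_T\le\sqrt{2\Lambda V}+3\Lambda G$. Substituting this into \eqref{eq:before-E} proves \eqref{eq:local-regret}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:local-size}]
Let $\Hel(p,q)=\norm{\sqrt p-\sqrt q}_2$ be the Hellinger distance. It satisfies the standard bound $\Hel^2(p,q)\le\min\{2,\KL(p\|q)\}$. Put
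\[
 \theta^t=\Hel^2(\pi^t,p^t)+\Hel^2(\pi^t,q^t)+\nu^t,\qquad \kappa^t=\Lambda\log(\beta^{t+1}/\beta^t).
\]
Since $\theta^t\le5\le\Lambda$, we have $\kappa^t\ge\Lambda\log(1+\theta^t/\Lambda)\ge\theta^t/2$. Also $\sum_{t<T}\kappa^t=\kappa$, so
\[
 \Theta:=\sum_{t=1}^T\theta^t\le2\kappa+5.
\]

\emph{Envelope.} For $t\le T$, we have $\pi_a^t\le2p_a^t+2(\sqrt{\pi_a^t}-\sqrt{p_a^t})^2$ and $p_a^t\le m_a^{T+1}$. Moreover, $\norm{m^{T+1}}_1\le1+\sum_{t\le T}\nu^t$. Hence
\[
 \sum_a\max_{t\le T}\pi_a^t\le2+2\Theta\le4(\kappa+3).
\]

\emph{Movement.} For $t<T$, let $\gamma(b)$ be the distribution on $A^{t+1}$ proportional to $e^{-L_a^t/b}/m_a^{t+1}$. Then $\gamma(\beta^{t+1})=q^{t+1}$. Write $\tilde p^t=\gamma(\beta^t)$. We pass from $\pi^t$ to $\pi^{t+1}$ through $p^t$, $\tilde p^t$, and $q^{t+1}$. The first and last steps are counted in $\Theta$, so we bound the middle two.

First, $\tilde p^t=\omega/\norm\omega_1$, where $\omega_a=\min\{p_a^t,m_a^t\}$ on $A^{t+1}$ and $\omega_a=0$ elsewhere. Since $\omega\le p^t$, we have $\sum_a\sqrt{p^t_a\tilde p^t_a}\ge\sqrt{\norm\omega_1}\ge\norm\omega_1$. Thus
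\[
 \Hel^2(p^t,\tilde p^t)\le2(1-\norm\omega_1)\le2\nu^t+2\sum_{a\in A^t\setminus A^{t+1}}m_a^t.
\]
Each action is removed at most once, so $\sum_{t<T}\Hel^2(p^t,\tilde p^t)\le2+4\sum_{t\le T}\nu^t$.

Second, we bound the effect of the step size as in \citet[Lemma~A.5]{haluo}. Differentiation gives
\[
 \Bigl\lVert\frac{d\sqrt{\gamma(b)}}{d\log b}\Bigr\rVert_2=\frac12\sqrt{\Var_{a\sim\gamma(b)}(L_a^t/b)}.
\]
Up to an additive constant, $L_a^t/b$ equals $Y_a-\log m_a^{t+1}$, where $Y_a=-\log\gamma(b)_a\ge0$. The tail bound $\Pr(Y\ge z)\le\min\{1,de^{-z}\}$ gives $\mathbb E\,Y^2\le2(1+\log d)^2$. The term $\log m_a^{t+1}$ has standard deviation at most $\frac12\log d$. The standard deviation of $L_a^t/b$ is therefore at most $\Lambda/2$. Integrating gives $\Hel(\tilde p^t,q^{t+1})\le\kappa^t/4$. As $\Hel\le\sqrt2$, this implies $\Hel^2(\tilde p^t,q^{t+1})\le\kappa^t/2$.

The triangle inequality and Cauchy--Schwarz over the four steps now yield
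\[
 \sum_{t<T}\Hel^2(\pi^t,\pi^{t+1})\le4\bigl(4\Theta+2+\kappa/2\bigr)\le34(\kappa+3).
\]
Finally, $|\pi_a^{t+1}-\pi_a^t|\le2\sqrt{\max_{k\le T}\pi_a^k}\,\bigl|\sqrt{\pi_a^{t+1}}-\sqrt{\pi_a^t}\bigr|$. Cauchy--Schwarz over the actions gives
\[
 \sum_a\Sz(\pi_a)\le4(\kappa+3)+2\sqrt{4(\kappa+3)\cdot34(\kappa+3)}\le28(\kappa+3).\qedhere
\]
\end{proof}

\section{The Slow Learner and Adversarial Regret}\label{app:slow}

We first recall CAOH and the results that we use. In this section, $\beta=N^{14}$ and $\Lambda'=16(1+\log2^N)\le N^2$. The action set $\V$ has at most $2^N$ elements. The losses are $\ell^t\in[0,1]^\V$, with partial sums $L^t$ and $\ell^0=L^0=0$. Starting from $\beta^1=\beta$, CAOH plays $\pi^t\propto\exp(-(L^{t-1}+\ell^{t-1})/\beta^t)$ and updates
\[
 \hat R^t=\sum_{k\le t}\ip{\pi^k}{\ell^k}+\beta^t\log\Bigl(\frac1{|\V|}\sum_{y\in\V}e^{-L_y^t/\beta^t}\Bigr),
 \qquad
 \beta^{t+1}=\sqrt{\beta^2+(\hat R^t/\Lambda')^2}.
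\]
Here and below, $\beta^2$ is the square of $\beta$. Let $p^t\propto\exp(-L^t/\beta^t)$ and $q^t\propto\exp(-L^{t-1}/\beta^t)$. For a horizon $T$, put $\bar R=\hat R^T/\beta^{T+1}$, which exceeds $-\Lambda'$ by the update rule, and
\[
 P=\sum_{t=1}^T\KL(\pi^t\|p^t),\qquad
 Q=\sum_{t=1}^T\frac{\KL(\pi^t\|q^t)}{(\beta^t)^2},\qquad
 D=\Bigl(\sum_{t=3}^T\norm{\Delta^2\ell^t}_\infty^2\Bigr)^{1/2}.
\]
\citet{haluo} prove the following facts for base inverse step sizes $\beta\ge4$.
\begin{enumerate}[label=(F\arabic*)]
\item If $\bar R\le\Lambda'/2$, then the regret is at most $\beta\Lambda'$ (their Lemmas~4.1 and~4.2).
\item $\bar R\le\frac32P-\frac{\beta^2}2Q$ (their Lemma~4.3, with $\beta^t\ge\beta$).
\item $(1-13/\beta^2)P\le17/(8\beta^2)+51Q+4\sqrt Q\,D$ (their Lemma~4.7).
\item For each fixed $f\in[0,1]^\V$, we have $\bigl(\sum_{t=3}^T\ip f{\Delta^2\pi^t}^2\bigr)^{1/2}\le8\sqrt P+4\sqrt Q$ (their Lemma~4.8).
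\item If $T\ge\beta^2\log2^N$, then the regret is at most $9\sqrt{T\log2^N}$ (their Theorem~E.1).
\end{enumerate}
All five hold for arbitrary loss sequences in $[0,1]^\V$. For (F4), apply their lemma to an observer whose loss is $\ip f{\pi^t}$ and whose only opponent is our learner. That lemma does not restrict the opponent's own losses beyond their range.

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Renumber the run to start at round $1$, and set $\ell_y^t=\ip y{g^t}$. By assumption, $D\le N^5$. From (F2) and $\bar R>-\Lambda'$, we get $Q\le(2\Lambda'+3P)/\beta^2$. Insert this bound and $4\sqrt Q\,D\le\beta Q+4D^2/\beta$ into (F3). Since $51+\beta\le2\beta$,
\[
 \Bigl(1-\frac{13}{\beta^2}-\frac6\beta\Bigr)P\le\frac{1+4\Lambda'+4D^2}\beta\le5N^{-4}.
\]
Hence $P\le10N^{-4}$ and $Q\le N^{-4}$. By (F2) and (F1), the regret is at most $\beta\Lambda'\le N^{16}=B$.

Return to the original numbering. Apply (F4) with $f_y=y(\sigma)$, so that $\ip f{\pi^t}=v^t(\sigma)$. The second differences of $v(\sigma)$ in rounds $t_0+2,\dots,t_1$ then have Euclidean norm at most $30N^{-2}\le1/N$. By \eqref{eq:norms}, these rounds contribute at most $1$ to $\norm{\Df_T(v)}_\X$.

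The other nonzero second differences occur in rounds $t_0$, $t_0+1$, $t_1+1$, and $t_1+2$. The sum of their absolute values is coordinatewise at most $3v^{t_0}+v^{t_0+1}+v^{t_1-1}+3v^{t_1}$. Each of these four vectors is a plan or zero, so these rounds contribute at most $8$.
\end{proof}

\paragraph{Adversarial regret.}
Let the opponents play arbitrarily. Before the switch, Algorithm~\ref{alg:ccfr} has $R^t<B$. Regret increases by at most $1$ per round, so it is at most $B+1$ at the switch. On the remaining rounds, either (F5) applies, or their number is less than $\beta^2\log2^N\le N^{29}$. In all cases,
\[
 R^T\le N^{30}+9\sqrt{NT}.
\]

\section{The Optimal Envelope}\label{app:envelope}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
(i) Here $V\le T$ and $G\le1$, so \eqref{eq:local-regret} bounds the regret by $7\Lambda+3\sqrt{\Lambda T}$. This is at most $10\sqrt{\Lambda T}$ if $T\ge\Lambda$. Otherwise, the trivial bound $T$ suffices. The envelope bound follows from \eqref{eq:local-size} and \eqref{eq:beta-growth}.

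(ii) Padding with zero loss vectors shows that the regret is at most $R$ after every prefix, and that $R\ge0$. Let $J$ be the minimum in the statement, and assume $J\ge1$. Since $2^k\le\sqrt d$, we can choose $J$ disjoint groups of $2^k$ experts. The adversary runs one phase for each group.

Suppose phase $r$ starts after $t_r$ rounds, with $t_1=0$. The phase has $k$ steps, each lasting
\[
 \lambda_r=\lfloor4(t_r+R)/k\rfloor+1
\]
rounds. Then $t_{r+1}+R+k\le5(t_r+R+k)$, so all $J$ phases end by round $5^J(R+k)\le T$. Any remaining rounds have zero loss.

Within phase $r$, let $S_1$ be the $r$th group. During step $j$, the experts in $S_j$ have loss $0$ and all others have loss $1$. At the end of the step, split $S_j$ into two halves of equal cardinality. Discard the half with the larger sum of running maxima $\max_t\pi_a^t$, and call the other half $S_{j+1}$.

Let $\alpha_j$ be the learner's average probability on $S_j$ during step $j$. At the end of that step, the running maxima on $S_j$ sum to at least $\alpha_j$. The discarded half therefore contributes at least $\alpha_j/2$ to the final envelope.

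An expert in $S_k$ has total loss at most $t_r$ at the end of the phase. By the regret bound, the learner's loss during the phase satisfies
\[
 \lambda_r\sum_{j=1}^k(1-\alpha_j)\le t_r+R\le\frac{k\lambda_r}4.
\]
Hence $\sum_j\alpha_j\ge3k/4$. The discarded halves are disjoint across all steps and phases, so the envelope is at least $3kJ/8$.
\end{proof}

\end{document}
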